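\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Entropy Polynomials and Their Non-Real Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H$ be the binary entropy and let $k\geq r\geq 1$ be integers. The $(k+1)$-st derivative of $x^{k-r}H(x^r)$ is a rational function whose numerator is Wakhare's entropy polynomial. This polynomial has degree $k-1$ in $z=x^r$, and we ask how many of its roots in $z$ are non-real. For all $k\geq r\geq 3$ the answer is $\frac{2k}{r}-\frac{r-1}{\pi}\tan\left(\frac{\pi}{r}\right)\log\frac kr+O(1)$, with an absolute implied constant. For $r\geq2$, apart from $O(\log r)$ values of $k$, the polynomial is real rooted exactly when $k/r$ lies below a threshold, which is $\approx1.928$ for even $k-r$ and $\approx 2.622$ for odd $k-r$. These are the first two in a sequence of thresholds defined by binary entropy equations. When $r\to\infty$ and $k/r$ has a finite limit which is not a threshold, we determine the number of non-real roots exactly and show that, after rescaling, they approach vertices of a regular polygon.
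\end{abstract}
\maketitle

\section{Introduction}

Gilmer's constant lower bound for the union-closed sets conjecture \cite{Gilmer} renewed interest in sharp inequalities for the binary entropy $H(x):=-x\log x-(1-x)\log(1-x)$. The basic example compares $H(x^2)$ with $xH(x)$, and Boppana \cite{Boppana} proved it by differentiating three times and counting roots. Yuster \cite{Yuster} and Wakhare \cite{Wakhare} developed this method for higher exponents. The inequality which they conjectured was recently proved for every real exponent greater than $1$ by Ho \cite{Ho}, by a different argument.

Wakhare's work produced a family of polynomials of independent interest. For integers $k\geq r\geq1$, the \textbf{entropy polynomial} is $h_{k,r}(x)=E_{k,r}(x^r)$, where
\begin{equation}
E_{k,r}(z):=\sum_{j=0}^{k-1}z^j\sum_{v=0}^j\frac{(-1)^{j-v}}{v+1}\binom{rv+k}{k}\binom{k}{j-v}.
\end{equation}
It is shown in \cite{Wakhare} that for $0<x<1$,
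\begin{equation}\label{eq:wakhare}
\left(\frac{d}{dx}\right)^{k+1}x^{k-r}H(x^r)
=-\frac{r\cdot k!}{x}\sum_{\ell=0}^\infty\binom{r\ell+k}{k}\frac{x^{r\ell}}{\ell+1}
=-\frac{r\cdot k!}{x}\cdot\frac{E_{k,r}(x^r)}{(1-x^r)^k}.
\end{equation}
The root problems posed in \cite{Yuster,Wakhare} concern a combination of two entropy polynomials on the interval $(0,1)$, and we do not address them here. We ask instead about a single entropy polynomial in the complex plane. \emph{When is $E_{k,r}$ real rooted, and how many non-real roots does it have otherwise?}

Let $N(k,r)$ be the number of non-real roots of $E_{k,r}$. Roots are always counted with multiplicity, and logarithms are natural. The two ends of the family behave in opposite ways. We have $E_{k,1}(z)=(1-(1-z)^k)/(kz)$, which has at most one real root. On the other hand $E_{k,k}$ is a multisection of $(1+x+\cdots+x^{k-1})^k$ \cite{Wakhare}, and such multisections have only negative roots \cite[Proposition 3.4]{Jochemko}. Both behaviors occur in between. Among
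\[
E_{4,2}(z)=1+\frac72z-\frac23z^2+\frac16z^3,\qquad E_{4,3}(z)=1+\frac{27}{2}z+6z^2-\frac14z^3,
\]
the first has two non-real roots and the second has none. Our first theorem finds $N(k,r)$ up to a bounded error, with no assumption on the relative growth of $k$ and $r$.

\begin{thm}\label{thm:uniform}
For all integers $k\geq r\geq3$,
\begin{equation}\label{eq:uniform}
N(k,r)=\frac{2k}{r}-\frac{r-1}{\pi}\tan\left(\frac\pi r\right)\log\frac kr+O(1),
\end{equation}
where the implied constant is absolute.
\end{thm}

The case $r=2$ is different, as the tangent suggests. Proposition \ref{prop:two} shows that $E_{k,2}$ has $\sim\frac1\pi\sqrt{k\log k}$ real roots.

To decide real rootedness we need an exact count. For an integer $n\geq2$ define
\begin{equation}\label{eq:D}
D_n(k,r):=\frac{1}{n(n-1)}\binom kr\binom{rn-1}{k}^{n}\binom{rn+r-1}{k}^{1-n}\qquad(r\leq k<rn),
\end{equation}
and put $D_n(k,r):=0$ for $k\geq rn$. For large $r$, a pair of roots leaves the real line when one of these numbers drops below $1$.

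\begin{thm}\label{thm:exact}
Let $k\geq r\geq 1$ and $n\geq2$ be integers with $n\equiv k-r\pmod 2$, and suppose that $\eps:=4ne^{-r/(n+1)^2}\leq\frac12$.
\begin{enumerate}
\item If $D_n(k,r)\geq1+\eps$, then $N(k,r)\leq2\lfloor n/2\rfloor-2$.
\item If $D_n(k,r)\leq1-\eps$, then $N(k,r)\geq2\lfloor n/2\rfloor$.
\end{enumerate}
When $k\geq rn$, the conclusion of (2) holds without the assumption on $\eps$.
\end{thm}

Real rootedness corresponds to $n=2$ and $n=3$. In the first case we can also remove the assumption that $r$ is large.

\begin{thm}\label{thm:even}
Let $k>r\geq1$ with $k-r$ even. Then $E_{k,r}$ is real rooted if $D_2(k,r)\geq1$, and it is not real rooted if $D_2(k,r)\leq\frac12$.
\end{thm}

The binary entropy now appears a second time, since the exponential growth rate of $D_n(k,r)$ at $k/r=s$ is
\begin{equation}\label{eq:Gamma}
\Gamma_n(s):=sH\left(\frac1s\right)+n^2H\left(\frac sn\right)-(n^2-1)H\left(\frac{s}{n+1}\right),\qquad1\leq s\leq n.
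\end{equation}
By Lemma \ref{lem:threshold}, $\Gamma_n$ has a unique zero $s_n$, and these \textbf{thresholds} increase to infinity. Numerically,
\[
s_2\approx1.928,\qquad s_3\approx2.622,\qquad s_4\approx3.254,\qquad s_5\approx3.858.
\]
We also put $s_1:=0$.

\begin{cor}\label{cor:real}
There is an absolute constant $C$ with the following property. Let $k\geq r\geq2$, and let $\sigma=s_2$ if $k-r$ is even and $\sigma=s_3$ if $k-r$ is odd. Then $E_{k,r}$ is real rooted if $k\leq\sigma r-C\log r$, and it is not real rooted if $k\geq\sigma r+C\log r$. For each sufficiently large $r$, Theorem \ref{thm:exact} decides real rootedness for all but at most one $k$ of each parity.
\end{cor}

Thus for large $r$ and $1.93r\leq k\leq2.62r$, real rootedness alternately holds and fails as $k$ increases by one. We can also locate the non-real roots.

\begin{cor}\label{cor:polygon}
Fix $n\geq2$ and the parity of $k-r$. Let $r\to\infty$ with $k\geq r$ and $k/r\to s\in(s_{n-1},s_n)$, and define $R>0$ by $R^{n-1}=\frac1{n-1}\binom kr\binom{rn-1}{k}$. After division by $R$, the $n-1$ roots of $E_{k,r}$ of largest modulus converge to the $n-1$ solutions of
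\begin{equation}\label{eq:polygon}
u^{n-1}=(-1)^{k-r+1}.
\end{equation}
For large $r$ all the other roots are negative, and $N(k,r)$ equals the number of non-real solutions of \eqref{eq:polygon}.
\end{cor}

We know of no earlier result on $N(k,r)$ for $1<r<k$. The closest work concerns numerators of series $\sum_\ell q(\ell)z^\ell$ with $q$ a polynomial. Brenti \cite{Brenti} showed that the numerator is real rooted when all roots of $q$ lie in $[-1,0]$. Brenti and Welker \cite{BW} and Jochemko \cite{Jochemko} proved real rootedness for sufficiently sparse multisections of a fixed series with nonnegative numerator. In \eqref{eq:wakhare} the roots of $q$ are $-j/r$ with $1\leq j\leq k$ and $j\neq r$. If the missing root at $-1$ is restored, the numerator is always real rooted \cite[Proposition 3.4]{Jochemko}. Our theorems therefore measure the effect of deleting this one root.

In Section \ref{sec:def} we give closed forms for a rational function $W$ whose nonzero solutions of $W=1$ are the roots of $E_{k,r}$. In Section \ref{sec:diff} we use finite differences to separate the critical points of $W$. In Section \ref{sec:real} we prove Theorems \ref{thm:exact} and \ref{thm:even} and both corollaries, and in Section \ref{sec:uniform} we prove Theorem \ref{thm:uniform}. Section \ref{sec:special} treats fixed $r$. Finally, Section \ref{sec:threshold}, which is independent of the others, studies the thresholds $s_n$.

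The proofs share one picture. The function $W$ oscillates on the negative axis and tends to $0$ at infinity. An oscillation which passes the height $1$ gives two real roots, and one which falls short costs two. For bounded $k/r$ the last few oscillations are governed by two consecutive terms of a series, as in Hutchinson's classical criterion \cite{Hutchinson}, and a Budan--Fourier type induction on $k$ accounts for all the others. For large $k/r$ we test the sign of $W-1$ at explicit trigonometric points, following a strategy of Forg\'acs and Tran \cite{FT}. The main difficulty there is to make the estimates uniform in $r$.

\section{Definitions and closed forms}\label{sec:def}

We suppress $r$ from the notation. Equation \eqref{eq:wakhare} gives
\begin{equation}\label{eq:F}
F_k(z):=\frac{E_{k,r}(z)}{(1-z)^k}=\sum_{\ell=0}^\infty\binom{r\ell+k}{k}\frac{z^\ell}{\ell+1},\qquad |z|<1,
\end{equation}
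and we regard $F_k$ as a rational function. For $K\geq1$ define the \textbf{Veronese series}
\begin{equation}\label{eq:U}
U_K(z):=\frac1r\sum_{x^r=z}\frac{1}{(1-x)^K}=
\begin{cases}
\displaystyle\sum_{\ell\geq0}\binom{r\ell+K-1}{K-1}z^\ell,&|z|<1,\\[3mm]
\displaystyle(-1)^K\sum_{m\geq1}\binom{rm-1}{K-1}z^{-m},&|z|>1.
\end{cases}
\end{equation}
This is a rational function whose only pole is at $z=1$ and has order $K$. It vanishes to order $\lceil K/r\rceil$ at infinity, so it has $K-\lceil K/r\rceil$ finite zeros. Comparing coefficients gives $(zF_k)'=U_{k+1}$ and $F_r=U_r$. Finally, put
\[
W(z)=W_k(z):=1-(-1)^r\binom krzF_k(z),\qquad b_m:=\binom{rm-1}{k},\qquad B(x):=\sum_{j=0}^{r-1}\binom kj(-x)^j.
\]
The polynomial $B$ is a section of the binomial expansion. Its own zeros are studied in \cite{JN}, but we will not need them.

\begin{lem}\label{lem:closed}
For $k\geq r\geq1$ we have
\begin{align}
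W(z)&=\frac1r\sum_{x^r=z}\frac{B(x)}{(1-x)^k},\label{eq:WB}\\
W(z)&=(-1)^{k-r+1}\binom kr\sum_{m=2}^\infty\frac{b_m}{m-1}z^{1-m}\qquad(|z|>1).\label{eq:Wseries}
\end{align}
\end{lem}
\begin{proof}
The expression $(1-x)B'+kB$ telescopes to $(-1)^{r-1}r\binom krx^{r-1}$. Therefore
\begin{equation}\label{eq:J}
J(x):=\int_0^x\frac{\xi^{r-1}\,d\xi}{(1-\xi)^{k+1}}=\frac{(-1)^r}{r\binom kr}\left(1-\frac{B(x)}{(1-x)^k}\right).
\end{equation}
Expanding the integrand and comparing with \eqref{eq:F} gives
\begin{equation}\label{eq:FJ}
zF_k(z)=\sum_{x^r=z}J(x),
\end{equation}
which proves \eqref{eq:WB}. Since $\deg B<k$, it follows that $W(\infty)=0$. Now integrate $W'=(-1)^{r+1}\binom krU_{k+1}$ from infinity, using \eqref{eq:U} and $b_1=0$.
\end{proof}

Let $Z(k,r)$ be the number of negative roots of $E_{k,r}$, and let $P\in\{0,1\}$ be the residue of $k-r$ modulo $2$.

\begin{lem}\label{lem:count}
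The polynomial $E_{k,r}$ has degree $k-1$, constant term $1$, and leading coefficient $(-1)^{k-r}/\binom kr$. Its roots are the nonzero solutions of $W=1$, exactly $P$ of them are positive, and
\begin{equation}\label{eq:NZ}
N(k,r)=k-1-P-Z(k,r).
\end{equation}
For every $t>0$, it has at most as many roots in $[-t,0)$ as $U_{k+1}$ does.
\end{lem}
\begin{proof}
The degree and leading coefficient follow from $W(\infty)=0$. Since $W'$ has a pole of order $k+1$ at $1$, we have $E_{k,r}(1)\neq0$, which identifies the roots. There are none in $[0,1)$ by \eqref{eq:F}. On $(1,\infty)$ the sum in \eqref{eq:Wseries} decreases from $+\infty$ to $0$ with nonzero derivative, so there are $P$ roots there. The last claim is Rolle's theorem for $W-1$, which also vanishes at $0$.
\end{proof}

\section{Finite differences}\label{sec:diff}

Let $r\geq2$ and $\theta:=\pi/r$. For $0\leq\psi<\pi-\theta$ put
\begin{equation}\label{eq:rho}
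\rho(\psi):=\frac{\sin\psi}{\sin(\psi+\theta)},\qquad d(\psi):=\frac{\sin\theta}{\sin(\psi+\theta)},\qquad\text{so that}\qquad1-\rho e^{i\theta}=de^{-i\psi}.
\end{equation}
The function $\rho$ increases from $0$ to $\infty$, so $z=-\rho(\psi)^r$ parametrizes the negative axis. This parametrization appears in \cite{FT}, and also in \cite[Section 6.3]{Hyp}, where it is combined with asymptotic estimates. We need a statement without error terms. The proof uses the principle of cyclic variation diminution \cite{MSW}, in a form which we verify directly.

\begin{lem}\label{lem:sep}
Let $r\geq2$ and $K\geq1$. For every integer $0\leq m<K(1-1/r)$,
\begin{equation}\label{eq:sep}
(-1)^mU_K\left(-\rho(m\pi/K)^r\right)>0.
\end{equation}
Moreover, $U_K$ has at most $K\psi/\pi+2$ zeros in $[-\rho(\psi)^r,0)$ for every $0\leq\psi<\pi-\theta$.
\end{lem}
\begin{proof}
The case $m=0$ is trivial, so let $\rho=\rho(m\pi/K)>0$. For $p\geq0$ define a real sequence on $\mathbb Z$ by
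\[
f_p(u):=\frac{(-1)^m}{r}\sum_{\zeta^r=-1}\frac{\zeta^{-u}}{(1-\rho\zeta)^p}.
\]
Then $f_p(u+r)=-f_p(u)$, and $\rho^{-u}f_{p-1}(u)$ is the backward difference of $\rho^{-u}f_p(u)$. We claim that for $g=f_p$ and for $g=-f_p$ there are no indices with
\begin{equation}\label{eq:pattern}
u_0<u_1<u_2<u_0+r,\qquad g(u_0)\leq0,\quad g(u_1)>0,\quad g(u_2)<0.
\end{equation}
This holds for $p=0$, since $f_0$ is supported on the multiples of $r$. Suppose that \eqref{eq:pattern} occurs for some $p\geq1$. As $g(u_0+r)\geq0$, the backward difference of $\rho^{-u}g(u)$ is positive somewhere in $(u_0,u_1]$, negative somewhere in $(u_1,u_2]$, and positive somewhere in $(u_2,u_0+r]$. Then one of $\pm f_{p-1}$ satisfies \eqref{eq:pattern}, and the claim follows by induction.

The left side of \eqref{eq:sep} is $f_K(0)$. Suppose that $f_K(0)\leq0$. By the claim there is a half-integer $a\in(0,r)$ such that $f_K(u)\leq0$ for $0\leq u<a$ and $f_K(u)\geq0$ for $a<u<r$. Hence
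\[
\sum_{u=0}^{r-1}f_K(u)\sin((a-u)\theta)\leq0.
\]
However, Fourier inversion and \eqref{eq:rho} give $\sum_{u=0}^{r-1}f_K(u)e^{iu\theta}=(-1)^m(1-\rho e^{i\theta})^{-K}=d^{-K}$. The displayed sum therefore equals $d^{-K}\sin(a\theta)>0$, a contradiction.

The points in \eqref{eq:sep} bound $K-\lfloor K/r\rfloor-1$ consecutive intervals, and each contains an odd number of zeros. There are $K-\lceil K/r\rceil$ zeros in all, so each interval contains exactly one and at most one lies elsewhere. Thus $[-\rho(\psi)^r,0)$ contains at most $\lceil K\psi/\pi\rceil+1$ zeros.
\end{proof}

\section{Real rootedness}\label{sec:real}

Write $D_m=D_m(k,r)$ and
\[
T_m(w):=\binom kr\frac{b_m}{m-1}w^{m-1},\qquad w_m=w_m(k):=\frac{b_m}{b_{m+1}}=\prod_{\ell=1}^k\frac{rm-\ell}{rm+r-\ell},
\]
with the convention that $w_m=0$ when $b_m=0$. The sequence $w_m$ is nondecreasing and less than $1$. For $0<w<1$, Equation \eqref{eq:Wseries} becomes
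\begin{equation}\label{eq:alt}
(-1)^{n+k-r}W(-1/w)=\sum_{m=2}^\infty(-1)^{m-n}T_m(w),\qquad T_m(w)=\frac{m}{m-1}\cdot\frac{w_m}{w}\,T_{m+1}(w).
\end{equation}
If $b_m>0$, then $T_m-T_{m+1}$ attains its maximum over $w>0$ at $w_m$, and
\begin{equation}\label{eq:max}
T_m(w_m)-T_{m+1}(w_m)=\frac{T_m(w_m)}{m}=D_m.
\end{equation}
This explains the definition \eqref{eq:D}. If $b_m=0$, we still have $T_m-T_{m+1}\leq D_m$.

\begin{lem}\label{lem:size}
Let $n\geq2$ and $r\leq k<rn$, and suppose that $\eps=4ne^{-r/(n+1)^2}\leq\frac12$. Then $D_2\leq D_n$, and
\begin{align}
(-1)^{n+k-r}W(-1/w_n)&>(1-\eps/2)D_n,\label{eq:lower}\\
(-1)^{n+k-r}W(-1/w)&\leq(1+\eps)D_n\qquad(0<w\leq2w_n).\label{eq:upper}
\end{align}
Moreover, $U_{k+1}$ has exactly $k-n$ zeros in $|z|\leq1/(2w_n)$. For $n=2$, the left side of \eqref{eq:lower} exceeds $D_2$, and this needs no assumption on $\eps$.
\end{lem}
\begin{proof}
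Put $\eta:=e^{-r/(n+1)^2}\leq\frac1{16}$. For $2\leq m\leq n+1$ we have $w_{m-1}\leq\eta w_m$, because when $w_{m-1}\neq0$,
\[
\frac{w_{m-1}}{w_m}=\prod_{\ell=1}^k\left(1-\frac{1}{(m-\ell/r)^2}\right)\leq e^{-k/m^2}.
\]
In particular $2w_n<1$. For $3\leq m\leq n$ we also have $D_{m-1}\leq\eta D_m$, since when $D_{m-1}\neq0$ Equation \eqref{eq:max} gives $D_{m-1}/D_m=\frac{m}{m-2}(w_{m-1}/w_m)^{m-1}\leq3\eta^2$.

Take $w=w_n$ in \eqref{eq:alt}. The terms $T_m$ decrease strictly for $m\geq n$, and $T_{m-1}\leq2\eta T_m$ for $3\leq m\leq n$. The terms with $m\geq n$ therefore contribute more than $T_n-T_{n+1}=D_n$, and those with $m<n$ contribute at least $-2\eta T_n=-\eps D_n/2$. This proves \eqref{eq:lower}. For $n=2$ there are no terms with $m<n$, which gives the last assertion.

Now let $w\leq2w_n$. For $m\geq n+1$ we have $T_{m+1}\leq2\eta T_m$. Rescaling $w$ in \eqref{eq:max} shows that the terms with $m\geq n$ contribute at most
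\[
T_n-(1-2\eta)T_{n+1}\leq(1-2\eta)^{1-n}D_n\leq(1+4(n-1)\eta)D_n.
\]
Group the other terms into pairs $T_m-T_{m+1}$ with $m\equiv n\pmod2$, leaving over $-T_2\leq0$ if $n$ is odd. They contribute at most $\sum_{m<n}D_m\leq2\eta D_n$, which proves \eqref{eq:upper}.

Finally, consider $(-1)^{k+1}U_{k+1}(z)=\sum_m b_mz^{-m}$ on the circle $|z|=1/(2w_n)$. Relative to the term $m=n+1$, the moduli of the other terms sum to at most
\[
\frac{1/2}{1-\eta/2}+\frac{2\eta}{1-2\eta}<1.
\]
So $U_{k+1}$ has winding number $-(n+1)$ along the circle. It has a pole of order $k+1$ inside, and hence $k-n$ zeros.
\end{proof}

The next lemma produces many real roots from one sign condition for each intermediate value of $k$.

\begin{lem}\label{lem:path}
Let $2\leq n<r\leq k<rn$ and $n\equiv k-r\pmod2$. Put $t_j:=1/w_n(j)$, and suppose that
\begin{equation}\label{eq:path}
(-1)^{n+j-r}W_j(-t_j)>1\qquad\text{for all }r\leq j\leq k.
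\end{equation}
Then $Z(k,r)\geq k+1-n$.
\end{lem}
\begin{proof}
Let $Z_j$ be the number of zeros of $F_j$ in $[-t_j,0)$. Since $\binom jrtF_j(-t)=(-1)^r(W_j(-t)-1)$, the hypothesis says that $F_j(-t_j)$ has sign $(-1)^{j-n}$. As $F_j(0)=1$, we obtain $Z_j\equiv j-n\pmod2$.

Comparing coefficients in \eqref{eq:F} gives, with $a=(j+1)/r$,
\[
\frac{d}{dt}\left(t^aF_j(-t)\right)=at^{a-1}F_{j+1}(-t).
\]
The function $t^aF_j(-t)$ vanishes at $t=0$, and $t_j=\prod_{\ell=1}^j\left(1+\frac{r}{rn-\ell}\right)$ increases with $j$. Rolle's theorem gives $Z_{j+1}\geq Z_j$, and parity improves this to $Z_{j+1}\geq Z_j+1$.

To start the induction, note that
\[
\rho\left(\frac{(r-n-1)\pi}{r}\right)^r=\left(\frac{\sin((n+1)\theta)}{\sin(n\theta)}\right)^r\leq\left(1+\frac1n\right)^r<t_r.
\]
Lemma \ref{lem:sep} for $F_r=U_r$ gives $Z_r\geq r-n-1$, so $Z_r\geq r-n$ by parity. Hence $Z_k\geq k-n$. There is one more root to the left of $-t_k$, because $W_k(-t_k)>1$ and $W_k(\infty)=0$.
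\end{proof}

We will verify \eqref{eq:path} through two consequences of the definition \eqref{eq:D}. First, for $r\leq j<rn-1$,
\begin{equation}\label{eq:ratio}
\frac{D_n(j+1,r)}{D_n(j,r)}=\frac{rn-1-j}{j+1-r}\left(\frac{rn-1-j}{rn+r-1-j}\right)^{n-1}.
\end{equation}
This decreases in $j$, so $D_n(j,r)$ is log-concave in $j$, and its minimum over an interval is attained at an endpoint. Second,
\begin{equation}\label{eq:base}
D_2(r,r)=\frac14\prod_{\ell=1}^{r-1}\left(1-\frac{1}{(2-\ell/r)^2}\right)^{-1}\geq\frac14\left(\frac43\right)^{r-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Note that $n-P=2\lfloor n/2\rfloor$, and that $\eps\leq\frac12$ forces $r>(n+1)^2\geq9$.

For (1), Lemma \ref{lem:size} and \eqref{eq:base} give $D_n(r,r)\geq D_2(r,r)\geq2$. By log-concavity, $D_n(j,r)\geq1+\eps$ for all $r\leq j\leq k$. Since $(1+\eps)(1-\eps/2)\geq1$, inequality \eqref{eq:lower} gives \eqref{eq:path}. Lemma \ref{lem:path} and \eqref{eq:NZ} now yield $N(k,r)\leq n-P-2$.

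For (2), it suffices to show that $Z(k,r)\leq k-n$, since then $N(k,r)\geq n-P-1$ and $N(k,r)$ is even. If $k\geq rn$, then $U_{k+1}$ has only $k-\lfloor k/r\rfloor\leq k-n$ zeros, and we apply Lemma \ref{lem:count}. If $k<rn$, then \eqref{eq:upper} gives $W\leq1-\eps^2$ on $(-\infty,-1/(2w_n)]$. All negative roots thus lie in $(-1/(2w_n),0)$, and Lemmas \ref{lem:count} and \ref{lem:size} bound their number by $k-n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:even}]
Suppose that $D_2(k,r)\geq1$. Then $r\geq4$, since the only admissible pair with $r\leq3$ and $k<2r$ has $D_2(5,3)=5/56$. We have $D_2(r,r)>1$, by \eqref{eq:base} for $r\geq6$ and from $D_2(4,4)=1225/660$ and $D_2(5,5)=15876/4004$ otherwise. Log-concavity gives $D_2(j,r)\geq1$ for $r\leq j\leq k$. The last assertion of Lemma \ref{lem:size} then gives \eqref{eq:path} with $n=2$, so all $k-1$ roots are negative.

Conversely, suppose that the roots $z_1,\ldots,z_{k-1}$ are real. Put $A_2=\binom krb_2$ and $A_3=\frac12\binom krb_3$. By \eqref{eq:Wseries},
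\[
(1-1/z)^{-k}\prod_{j=1}^{k-1}(1-z_j/z)=1-W(z)=1+\frac{A_2}{z}+\frac{A_3}{z^2}+\cdots,
\]
and taking logarithms gives $A_2^2-2A_3=\sum_jz_j^2-k$. Since $\prod_j|z_j|=\binom kr\geq k$, the inequality of arithmetic and geometric means gives
\[
\sum_jz_j^2\geq(k-1)k^{2/(k-1)}\geq k-1+2\log k>k.
\]
Hence $A_2^2>2A_3\geq0$. In particular $k<2r$, and $D_2=A_2^2/(4A_3)>\frac12$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:real}]
Let $n\in\{2,3\}$ have the parity of $k-r$. If $r\geq51$, then $\eps\leq\frac12$. For large $C$, Lemmas \ref{lem:threshold} and \ref{lem:stirling} give $D_n\geq\frac32$ in the first range of $k$ and $D_n\leq\frac12$ in the second, so Theorem \ref{thm:exact} applies. If $2\leq r\leq50$ and $C$ is large, then the first range is empty and the second has $k\geq rn$.

A value of $k$ is left undecided only if $|D_n(k,r)-1|<\eps$, and then $k=s_nr+O(\log r)$. In this window the ratio \eqref{eq:ratio} tends uniformly to $e^{\Gamma_n'(s_n)}<1$ as $r\to\infty$, while $\eps\to0$. So for large $r$ there is at most one such value for each $n$.
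\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:polygon}]
By Lemmas \ref{lem:threshold} and \ref{lem:stirling}, $D_m\to0$ for $2\leq m<n$ and $D_m\to\infty$ for each fixed $m\geq n$. Let $\nu\in\{n,n+1\}$ have the parity of $k-r$. Apply Theorem \ref{thm:exact} to $\nu$, and also to $\nu-2$ if $\nu\geq4$. For large $r$ this gives $N(k,r)=2\lfloor\nu/2\rfloor-2$. Equation \eqref{eq:polygon} has the solution $-1$ exactly when $\nu=n$, and the solution $1$ exactly when $\nu$ is odd, so it has the same number of non-real solutions.

Next take $w=1/R$, so that $T_n=1$. By \eqref{eq:max}, $(Rw_n)^{n-1}=nD_n\to\infty$, and if $n\geq3$ then $(Rw_{n-1})^{n-1}=(n-2)D_{n-1}\to0$. By \eqref{eq:alt},
\[
T_{m+1}\leq\frac{T_m}{Rw_n}\quad(m\geq n),\qquad T_{m-1}\leq2Rw_{n-1}T_m\quad(3\leq m\leq n).
\]
Thus $R\to\infty$, and \eqref{eq:Wseries} gives $W(Ru)\to(-1)^{k-r+1}u^{1-n}$ uniformly on $|u|\geq c$ for every $c>0$. Hurwitz's theorem gives the stated convergence. The roots with non-real limits already account for $N(k,r)$, so all other roots are real. If there is a positive root, it is the one with limit $u=1$.
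\end{proof}

\section{The uniform root count}\label{sec:uniform}

In this section $r\geq3$ and $s:=k/r$. All implied constants, and the constants $c>0$, are absolute. We first prove an analogue of \eqref{eq:sep} for $E_{k,r}$.

\begin{lem}\label{lem:sign}
There is an absolute constant $M\geq10$ with the following property. Let $k\geq r\geq3$, let $m$ be an integer with $M\leq m\leq k-\max(M,\frac32s)$, and let $\rho$ and $d$ be given by \eqref{eq:rho} at $\psi=m\pi/k$. If
\begin{equation}\label{eq:amplitude}
d^k\leq(s\rho/5)^{r-1},
\end{equation}
then $(-1)^mE_{k,r}(-\rho^r)>0$.
\end{lem}
\begin{proof}
We have $\psi+\theta=(m+s)\pi/k$. Since $(\sin u)/u$ decreases on $(0,\pi)$,
\begin{equation}\label{eq:rhobounds}
\frac{m}{m+s}\leq\rho\leq\frac{k-m}{k-m-s}\leq3.
\end{equation}
It follows that $d\leq4$ and $k\rho\geq\frac12\max(r,M)$. Define
\[
\Lambda(x):=r+(k+1-r)x,\qquad G(x):=\frac{x^r}{(1-x)^k\Lambda(x)},\qquad A:=\frac{\rho^r}{d^k\Lambda(\rho)},\qquad\mu:=\frac{k\rho\theta}{d}.
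\]
Then $k\rho/3\leq\Lambda(\rho)\leq3k\rho$ and $\mu\geq k\sin\psi\geq2M$. The function $G$ approximates the integral $J$ in \eqref{eq:J}, since direct differentiation gives
\begin{equation}\label{eq:JG}
(J-G)'(x)=\frac{(k+1)x^r}{(1-x)^{k+1}\Lambda(x)^2}.
\end{equation}
Put $\varphi_j:=(2j+1)\theta$ for $j\geq0$, $x_j:=\rho e^{i\varphi_j}$, and $\beta:=2\pi/5>\theta$. The function $\delta(\varphi):=|1-\rho e^{i\varphi}|$ increases on $[0,\pi]$, with $\delta(\theta)=d$. For $0\leq\varphi\leq\beta$, the number $\Lambda(\rho e^{i\varphi})$ has argument in $[0,\varphi]$ and modulus between $\Lambda(\rho)/\sqrt2$ and $\Lambda(\rho)$. By \eqref{eq:FJ},
\begin{equation}\label{eq:split}
-\rho^rF_k(-\rho^r)=rJ(-\rho)+2\,\Re\sum_{\varphi_j<\pi}\left(J(x_j)-J(-\rho)\right).
\end{equation}

\emph{Step 1: replacing $J$ by $G$.} We claim that the last sum equals $\sum_{\varphi_j\leq\beta}G(x_j)+O(A/M)$. Both $G(\rho e^{i\beta})$ and the variation of $J$ along the arc $\beta\leq\varphi\leq\pi$ of $|x|=\rho$ are $O(\rho^r\delta(\beta)^{-k})$, since $\delta(\beta)\geq\sin\beta$. Also $\delta(\beta)^2-d^2=2\rho(\cos\theta-\cos\beta)\geq\rho/3$, so $(d/\delta(\beta))^k\leq e^{-ck\rho}$. Summed over at most $r$ indices, these quantities contribute
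\[
O\left(r\Lambda(\rho)e^{-ck\rho}A\right)=O\left((k\rho)^2e^{-ck\rho}A\right)=O(A/M).
\]
It remains to sum the variations of $J-G$ along the arcs $[\varphi_j,\beta]$. A given $\varphi$ lies in at most $\varphi/\theta$ of them, and $\rho\varphi\leq2\rho\sin\varphi=2\delta\delta'$ for $\varphi\leq\beta$. By \eqref{eq:JG}, the total is at most
\[
\frac{2(k+1)\rho^r}{\theta\Lambda(\rho)^2}\int_\theta^\beta\frac{\rho\varphi\,d\varphi}{\delta(\varphi)^{k+1}}
\leq\frac{4(k+1)}{k-1}\cdot\frac{\rho^rd^{1-k}}{\theta\Lambda(\rho)^2}=O(A/\mu).
\]
This proves the claim.

\emph{Step 2: excluding cancellation.} Put $g_j:=(-1)^{m+1}G(x_j)$ for $\varphi_j\leq\beta$. By \eqref{eq:rho}, $g_0=\rho^rd^{-k}/\Lambda(x_0)$, so $2\,\Re g_0\geq2A\cos\theta\geq A$. When $r$ is large, many other terms can be of the same size. We show that those with negative real part sum to $O(A/M)$.

Let $v:=k\rho\theta^2/d^2$. For $j\geq1$ with $\varphi_j\leq\beta$,
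\[
\delta(\varphi_j)^2-d^2=4\rho\sin(j\theta)\sin((j+1)\theta)\geq\rho j^2\theta^2.
\]
Bernoulli's inequality gives $(1+j^2v/k)^{k/4}\geq j^2v/4$, and therefore
\begin{equation}\label{eq:gj}
|g_j|\leq\sqrt2A\left(1+\frac{j^2v}{k}\right)^{-k/2}=O\left(\frac{A}{j^4v^2}\right).
\end{equation}
If $|1-\rho|<d/2$, then $d^2\leq(1-\rho)^2+\rho\theta^2$ gives $v\geq3k/4$, so $\sum_{j\geq1}|g_j|=O(A/M)$.

Suppose instead that $|1-\rho|\geq d/2$. Let $\omega(\varphi)$ be the continuous argument of $(1-\rho)^k(1-\rho e^{i\varphi})^{-k}$ with $\omega(0)=0$. This function is odd, it satisfies $\omega(\theta)\in\pi\mathbb Z$, and
\[
|\omega'''(\varphi)|\leq\frac{k\rho(1+\rho)}{\delta(\varphi)^3}=O\left(\frac{k\rho}{d^3}\right).
\]
Modulo $2\pi$, the argument of $g_j\Lambda(x_j)$ is $\omega(\varphi_j)-\omega(\theta)$, and this is congruent to
\[
\omega(\varphi_j)-(2j+1)\omega(\theta)=O\left(\frac{k\rho j^3\theta^3}{d^3}\right)=O\left(\frac{j^3v^2}{\mu}\right).
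\]
Here we used Taylor's theorem at $0$, where the linear terms cancel. Since $0\leq\arg\Lambda(x_j)\leq2\pi/5$, we can have $\Re g_j<0$ only if this quantity exceeds $\pi/10$ in modulus, and hence only if $j^3\geq c\mu/v^2$. By \eqref{eq:gj}, the sum of $|g_j|$ over such $j$ is $O(A/\mu)=O(A/M)$.

\emph{Step 3: the remaining term.} A beta integral gives
\[
|rJ(-\rho)|<r\int_0^\infty\frac{u^{r-1}\,du}{(1+u)^{k+1}}=\binom kr^{-1}.
\]
For large enough $M$, Equation \eqref{eq:split} thus gives $(-1)^m\rho^rF_k(-\rho^r)>A/2-\binom kr^{-1}$. Finally, $\binom kr\geq s^r$ and \eqref{eq:amplitude} imply
\[
\binom krA\geq\frac{(s\rho)^{r-1}}{3rd^k}\geq\frac{5^{r-1}}{3r}>2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Put $\kappa:=\frac{r-1}{\pi}\tan\theta$. Since $\theta\leq\pi/3$, we have $\pi\cot\theta\geq0.6r$ and $\kappa<2$. Let $S$ be a large absolute constant, and suppose first that $s\geq S$. Define
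\[
\tau_\pm:=\kappa\log s\pm4,\qquad\psi_\pm:=\frac\pi k(k-2s+\tau_\pm),\qquad\rho_\pm:=\rho(\psi_\pm),\qquad d_\pm:=d(\psi_\pm).
\]
Then $d_\pm=\sin\theta/\sin(\theta(1-\tau_\pm/s))$. The second derivative of $\log\sin(\theta(1-u))$ in $u$ is bounded for $|u|\leq\frac12$, uniformly in $r$. Hence
\[
k\log d_\pm=\pi\tau_\pm\cot\theta+O\left(\frac{r\log^2s}{s}\right)=(r-1)\log s\pm4\pi\cot\theta+O\left(\frac{r\log^2s}{s}\right).
\]
In particular $(r-1)\log d_+=O(r(\log s)/s)$. Since $4\pi\cot\theta\geq2.4r$ and $\log5<\log(3e)<2.1$, for large $S$ we obtain
\begin{equation}\label{eq:dpm}
d_-^k\leq(s/5)^{r-1},\qquad d_+^{k-r+1}>(3es)^{r-1}.
\end{equation}
We also use the identity $d^2=1+\rho(\rho-2\cos\theta)$. It shows that $d\leq1$ for $\rho\leq1$, and that $d$ increases with $\rho$ for $\rho\geq1$.

For the lower bound on $Z(k,r)$, consider an integer $m$ with $M\leq m\leq k\psi_-/\pi$. For large $S$ it lies in the range of Lemma \ref{lem:sign}. If the corresponding $\rho$ is at most $1$, then $d\leq1$ and $s\rho\geq sm/(m+s)\geq5$ by \eqref{eq:rhobounds}. If $\rho\geq1$, then $d^k\leq d_-^k\leq(s/5)^{r-1}$. So \eqref{eq:amplitude} holds in both cases, and the resulting sign changes give
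\[
Z(k,r)\geq k-2s+\kappa\log s-M-6.
\]

For the upper bound, note that $d_+>1$, so $\rho_+>1$. Let $\rho\geq\rho_+$ and $d=|1-\rho e^{i\theta}|$, so that $d\geq d_+$ and $\rho\leq1+d\leq2d$. Every $x$ with $x^r=-\rho^r$ satisfies $|1-x|\geq d$ and
\[
|B(x)|\leq\rho^{r-1}\sum_{j<r}\binom kj\leq\left(\frac{2dek}{r-1}\right)^{r-1}\leq(3esd)^{r-1}.
\]
Now \eqref{eq:WB} and \eqref{eq:dpm} give $|W(-\rho^r)|<1$. All negative roots therefore lie in $(-\rho_+^r,0)$, and Lemmas \ref{lem:count} and \ref{lem:sep} give
\[
Z(k,r)\leq(k+1)\psi_+/\pi+2\leq k-2s+\kappa\log s+7.
\]
Together with \eqref{eq:NZ}, these bounds prove \eqref{eq:uniform} for $s\geq S$.

For $s<S$ we only need to show that $N(k,r)$ is bounded. Fix $n_0$ with $s_{n_0}>S$. By Lemmas \ref{lem:threshold} and \ref{lem:stirling}, both $D_{n_0}$ and $D_{n_0+1}$ tend to infinity with $r$, uniformly for $r\leq k<Sr$. Theorem \ref{thm:exact} then gives $N(k,r)\leq n_0$ for all large $r$, and only finitely many pairs remain.
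\end{proof}

\section{Special cases}\label{sec:special}

We now keep $r$ fixed. For $r=2$ the critical values of $W$ are explicit, which gives an exact count.

\begin{prop}\label{prop:two}
Let $k\geq2$ and $\psi_j:=\frac{(4j+1)\pi}{2k+2}$. Then
\[
Z(k,2)=2\,\#\left\{j\geq0:\ \psi_j<\frac\pi2,\ (k+1)\sin\psi_j\cos^k\psi_j\geq1\right\}-1.
\]
In particular, $E_{k,2}$ has $\sim\frac1\pi\sqrt{k\log k}$ real roots as $k\to\infty$.
\end{prop}
\begin{proof}
At $z=-\tan^2\psi$ with $0\leq\psi<\pi/2$, Equations \eqref{eq:U} and \eqref{eq:WB} read
\[
U_{k+1}=\cos^{k+1}\psi\,\cos((k+1)\psi),\qquad W=\cos^k\psi\,(\cos k\psi+k\tan\psi\sin k\psi).
\]
The negative critical points are therefore simple and occur at $(k+1)\psi=(m+\frac12)\pi$, where $W=(-1)^m(k+1)\sin\psi\cos^k\psi$. So the local minima are negative, and the local maxima occur at the $\psi_j$. The function $W$ rises from $W(0)=1$ to its first maximum, which gives one negative root. Each later maximum gives two roots if its value is at least $1$, and none otherwise. Finally, $(k+1)\sin\psi\cos^k\psi$ is unimodal, and at $\psi=a\sqrt{(\log k)/k}$ it equals $k^{(1-a^2)/2+o(1)}$ for fixed $a>0$. It therefore drops below $1$ at $\psi\sim\sqrt{(\log k)/k}$.
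\end{proof}

For fixed $r\geq3$, Theorem \ref{thm:uniform} says that asymptotically a fraction $2/r$ of the roots are non-real. They fill out a closed curve, which takes the place of the circle $|z-1|=1$ carrying the roots of $E_{k,1}$.

\begin{prop}
Fix $r\geq3$ and give each non-real root of $E_{k,r}$ the mass $1/k$. As $k\to\infty$, this measure converges weakly to the image of $\frac{d\varphi}{2\pi}$ on $|\varphi|<2\pi/r$ under $\varphi\mapsto(1+e^{i\varphi})^r$.
\end{prop}
\begin{proof}
For $z\notin(-\infty,0]$, the principal root $x=z^{1/r}$ is strictly closer to $1$ than the other $r$-th roots. So \eqref{eq:WB} gives, locally uniformly,
\[
W(z)=\frac1r\binom{k}{r-1}\frac{(-x)^{r-1}}{(1-x)^k}\,(1+o(1)).
\]
Fix $0<a<2\pi/r$ and write $x=1+e^u$, with $u$ in a thin rectangle around the segment $[-ia,ia]$. There $W=e^{-k\gamma_k(u)}$, where $\gamma_k$ is holomorphic and $\gamma_k(u)\to u$ uniformly. On a slightly smaller rectangle $\gamma_k$ is eventually injective. The points $\gamma_k^{-1}(2\pi i\ell/k)$ with integer $|\ell|\leq ak/(2\pi)$ then give distinct roots $(1+e^{2\pi i\ell/k})^r+o(1)$, of which at most one is real by Lemma \ref{lem:count}. As $a\to2\pi/r$ they account for the total limiting mass $2/r$.
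\end{proof}

\section{The threshold equation}\label{sec:threshold}

It remains to prove the facts about $\Gamma_n$ which were used above.

\begin{lem}\label{lem:threshold}
For $n\geq2$, the function $\Gamma_n$ has a unique zero $s_n$ in $[1,n]$. We have $1<s_n<n$ and $\Gamma_n'(s_n)<0$, and there is $c_n>0$ such that $\Gamma_n(s)/(s_n-s)\geq c_n$ for all other $s\in[1,n]$. The sequence $s_n$ increases strictly to infinity.
\end{lem}
\begin{proof}
Put $\phi_s(y):=y\log y-s\log s-(y-s)\log|y-s|$. Then $\phi_s(y)=yH(s/y)$ for $y\geq s$ and $\phi_s(1)=-sH(1/s)$, so
\[
\Gamma_n(s)=n\phi_s(n)-(n-1)\phi_s(n+1)-\phi_s(1).
\]
On $y>s$ the function $\phi_s$ increases, and $-\phi_s''(y)=\frac{s}{y(y-s)}>\frac{s}{y^2}$. Concavity of $\phi_1$ gives $\Gamma_n(1)>0$, and monotonicity gives $\Gamma_n(n)=\phi_1(n)-(n-1)\phi_1(n+1)<0$. For $1<s<n$,
\begin{align*}
\Gamma_n'(s)&=n\log(n-s)-(n-1)\log(n+1-s)-\log(s-1),\\
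\Gamma_n''(s)&=-\frac{n}{n-s}+\frac{n-1}{n+1-s}-\frac1{s-1}<0.
\end{align*}
So $\Gamma_n$ is strictly concave, which proves the assertions for fixed $n$ with $c_n=\Gamma_n(1)/(s_n-1)$. Finally, for $1\leq s\leq n$,
\[
\Gamma_{n+1}(s)-\Gamma_n(s)=n\left(2\phi_s(n+1)-\phi_s(n)-\phi_s(n+2)\right)\geq\frac{ns}{(n+2)^2}.
\]
Hence $s_{n+1}>s_n$. Summing over $n$ shows that $\Gamma_n(s)\to\infty$ for each fixed $s$, so $s_n\to\infty$.
\end{proof}

\begin{lem}\label{lem:stirling}
For $n\geq2$ and $2\leq r\leq k<rn$ we have $\log D_n(k,r)=r\Gamma_n(k/r)+O_n(\log r)$.
\end{lem}
\begin{proof}
In \eqref{eq:D}, use $\binom{L-1}{k}=\frac{L-k}{L}\binom Lk$ together with the standard bounds
\[
\frac{e^{LH(j/L)}}{L+1}\leq\binom Lj\leq e^{LH(j/L)}.\qedhere
\]
\end{proof}

\begin{thebibliography}{MSW59}

\bibitem[Bop23]{Boppana} R.~Boppana, \emph{A useful inequality for the binary entropy function}, arXiv:2301.09664.

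\bibitem[Bre89]{Brenti} F.~Brenti, \emph{Unimodal, log-concave and P\'olya frequency sequences in combinatorics}, Mem. Amer. Math. Soc. \textbf{81} (1989), no.~413.

\bibitem[BW09]{BW} F.~Brenti and V.~Welker, \emph{The Veronese construction for formal power series and graded algebras}, Adv. in Appl. Math. \textbf{42} (2009), 545--556.

\bibitem[FT16]{FT} T.~Forg\'acs and K.~Tran, \emph{Polynomials with rational generating functions and real zeros}, arXiv:1601.02582.

\bibitem[Gil22]{Gilmer} J.~Gilmer, \emph{A constant lower bound for the union-closed sets conjecture}, arXiv:2211.09055.

\bibitem[Ho26]{Ho} B.~S.~Ho, \emph{A generalization of Boppana's entropy inequality}, arXiv:2601.19327.

\bibitem[Hut23]{Hutchinson} J.~I.~Hutchinson, \emph{On a remarkable class of entire functions}, Trans. Amer. Math. Soc. \textbf{25} (1923), 325--332.

\bibitem[JN09]{JN} S.~Janson and T.~S.~Norfolk, \emph{Zeros of sections of the binomial expansion}, arXiv:0903.3866.

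\bibitem[Joc16]{Jochemko} K.~Jochemko, \emph{On the real-rootedness of the Veronese construction for rational formal power series}, arXiv:1602.09139.

\bibitem[MSW59]{MSW} J.~C.~Mairhuber, I.~J.~Schoenberg, and R.~E.~Williamson, \emph{On variation diminishing transformations on the circle}, Rend. Circ. Mat. Palermo (2) \textbf{8} (1959), 241--270.

\bibitem[Uni26]{Hyp} \emph{Unimodality of the hypersimplex}, preprint, arXiv:2612.39016.

\bibitem[Wak25]{Wakhare} T.~Wakhare, \emph{Iterated entropy derivatives and binary entropy inequalities}, J. Approx. Theory \textbf{307} (2025), 106143; arXiv:2312.14743.

\bibitem[Yus23]{Yuster} R.~Yuster, \emph{Almost $k$-union closed set systems}, arXiv:2302.12276.

\end{thebibliography}

\end{document}
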